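# Instance-Optimal Hierarchical Conversational Preference Elicitation in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conversational bandit of Zuo et al. (2022), a recommender plays either an item or a key-term in each round, and the best item belongs to the best key-term. Their algorithm Hier-UCB avoids exploring the whole item pool, but its guarantee needs gap-dependent tuning and diverges when two key-terms are nearly tied. Generic structured-bandit algorithms attain the optimal coefficient $c^*$ of $\ln T$, but their lower-order terms grow with the item pool. We give one algorithm, Hier-Cert, that has neither drawback. Its regret is $O(H\ln T)$ at every horizon, where $H$ is at most the complexity of both Hier-UCB and ordinary UCB and can be far smaller than either. Its regret is also at most $(1+\rho)c^*\ln T+O(\rho^{-3}dH\ln(2H\ln T))$ for all $\rho\in(0,1]$, where $d$ is the number of key-terms of the best item. For Gaussian rewards, we show that $c^*$ is optimal and that neither the exponent of $d$ nor that of $H$ can be lowered.

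## 1 Introduction

A recommender serving a new user can propose an item, or it can ask about a key-term, such as a cuisine, that covers many items. Zuo et al. [1] charge regret for both kinds of action. They assume that the best item $a^*$ lies in the item set $\mathcal A_{k^*}$ of the best key-term $k^*$. Let $\Delta_a$ and $\Delta_k$ be the gaps among items and among key-terms, and let $g$ be the gap between $a^*$ and $k^*$. When no key-term is rated above its own best item, their Theorem 1 bounds the regret of Hier-UCB by a quantity of order $\Psi\ln T$, where

$$
\Psi=\sum_{k\ne k^*}\frac1{\Delta_k^2}+\sum_{a\in\mathcal A_{k^*}\setminus\{a^*\}}\Big(\frac1{\Delta_a^2}+\frac{\gamma^2}{g^2}\Big).
$$

The input $\gamma$ must exceed a threshold that depends on the unknown means.

**Research challenges.** An item can be ruled out by playing it or by ruling out all of its key-terms. Which is cheaper varies across the graph and depends on the unknown gaps. The bound $\Psi$ pays for separating every key-term from $k^*$, even when trying that key-term's items would cost much less. The usual way to find the best combination is to estimate every mean and then solve an allocation program [8, 9]. That requires playing every item, which is the cost that key-terms were meant to remove. The difficulty is to learn a nearly optimal allocation while most items may never be played.

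**Our contributions.**

- We describe the optimal coefficient $c^*$ by an explicit program and show that it is within a factor of two of a *minimum-weight vertex cover* of the item–key-term graph.
- We give an algorithm that *needs no knowledge of the gaps* and has regret $O(H\ln T)$, where $H\le\min\{\Psi,\sum_{a\ne a^*}1/\Delta_a\}$.
- The same algorithm *attains $c^*$ exactly*, with a finite-time remainder that depends on the instance only through $c^*$, $H$ and $d$ (Theorem 1).
- We prove *lower bounds* for both the leading term and the remainder (Theorems 2 and 3).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents and analyzes the algorithm, and Section 5 contains the lower bounds.

## 2 Related Work

### 2.1 Conversational Preference Elicitation

Bandit methods for conversational recommendation go back to Christakopoulou et al. [2] and Zhang et al. [3]. Later papers improve the choice of key-terms and extend the feedback model [4, 5]. They link key-terms to items through a shared parameter vector. We work in the stochastic model of [1], where the link is only ordinal and questions incur regret. We know of no later improvement of the theorem of [1].

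### 2.2 Bandits with Hierarchy and Structure

Jedor et al. [6] study categories of arms that are ordered by dominance. For general structures, Graves and Lai [7] identified the optimal coefficient of $\ln T$. Our $c^*$ specializes their program, and attaining such a coefficient asymptotically is not new. Combes et al. [8] and Degenne et al. [9] do so with algorithms that play every action. Jun and Zhang [10] replace the number of actions by an effective number, but for finite hypothesis classes and with a constant-factor loss in the leading term. The non-asymptotic bounds of Wagenmaker and Foster [11] involve the estimation complexity of the model class, which here has one free parameter per action. They also show that learning an optimal allocation has a cost of its own, and our Theorem 3 is in that spirit.

We borrow three ideas: phased elimination [12], the scheme of finding a candidate at low confidence and then verifying it [13, 14, 15], and the primal–dual vertex cover algorithm of Bar-Yehuda and Even [16]. The main new step enlarges an approximate cover to a set that is cheap to estimate and supports a nearly optimal allocation (Lemma 4).

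## 3 Problem Formulation

### 3.1 Stochastic Conversational Bandit

A known finite bipartite graph joins the items $\mathcal A$, with $|\mathcal A|\ge2$, to the key-terms $\mathcal K$. Write $\mathcal A_k$ for the items of $k$ and $\mathcal K_a\neq\emptyset$ for the key-terms of $a$. In each of $T\ge3$ rounds, with $T$ known, the agent plays an action $v\in\mathcal A\cup\mathcal K$. It receives an independent reward $X$ with mean $\mu_v\in[0,1]$ and $\mathbb E e^{t(X-\mu_v)}\le e^{t^2/8}$ for all real $t$. This covers rewards in $[0,1]$. It also covers *Gaussian instances*, by which we mean rewards distributed as $\mathcal N(\mu_v,1/4)$.

**Assumption 1.** The best item $a^*$ is unique, it belongs to some best key-term $k^*$, and $g:=\mu_{a^*}-\mu_{k^*}\ge0$.

Ties among key-terms and the case $g=0$ are allowed. Put $d=|\mathcal K_{a^*}|$ and

$$
\Delta_a=\mu_{a^*}-\mu_a,\qquad \Delta_k=\mu_{k^*}-\mu_k,\qquad \ell_v=\mu_{a^*}-\mu_v,\qquad w_v=\ell_v/\Delta_v^2 ,
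$$

with $w_v=\infty$ if $\Delta_v=0$. Note that $w_v\ge1$. We use the convention $0\cdot\infty=0$. The regret is $Reg(T)=\mathbb E\sum_{t\le T}\ell_{v_t}$, where $v_t$ is the action in round $t$. In Sections 3 and 4, $O(\cdot)$ hides only absolute constants.

### 3.2 Exploration Cost Revisited

**Finding the best item.** Suppose that we resolve the key-terms to accuracy $\eta$ and then compare the remaining items $\mathcal A(\eta)=\bigcup_{k:\Delta_k\le\eta}\mathcal A_k$. This suggests the complexity

$$
H(\eta)=\sum_{k\ne k^*}\frac1{\max(\Delta_k,\eta)^2}+\sum_{a\in\mathcal A(\eta)\setminus\{a^*\}}\frac1{\Delta_a},\qquad H=\inf_{0<\eta\le\infty}H(\eta).
$$

Letting $\eta\to0$ gives $H\le\Psi$. Taking $\eta=\infty$ gives $H\le\sum_{a\ne a^*}1/\Delta_a$, the complexity of UCB on the items alone.

**Certifying the best item.** Call an edge $(a,k)$ a *rival edge* if $a\ne a^*$. For an allocation $x\in[0,\infty)^{\mathcal A\cup\mathcal K}$, let $\mathrm{cost}(x)=\sum_v\ell_vx_v$ and

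$$
I_a(x)=x_a\Delta_a^2,\qquad I_k(x)=\min_{0\le z\le\Delta_k}\Big[x_k(\Delta_k-z)^2+\sum_{j\in\mathcal K\setminus\{k\}}x_j(z-\Delta_j)_+^2\Big].
$$

These measure the evidence that $a$ is not the best item and that $k$ is not the best key-term. Call $x$ *feasible* if $I_a(x)+I_k(x)\ge1$ on every rival edge, and define

$$
\Gamma=\inf\{\mathrm{cost}(x):x\text{ feasible}\},\qquad c^*=\Gamma/2 .
$$

We use four elementary facts.

- **(I1)** Each $I_v$ is nonnegative and superadditive, and $I_v(x)\le x_v\Delta_v^2$.
- **(I2)** Moving mass from a key-term $j\ne k$ to $k^*$ neither decreases $I_k$ nor increases the cost.
- **(I3)** For $k\ne k^*$ and $x_{k^*}>0$, we have $I_k(x)\ge\Delta_k^2\,x_kx_{k^*}/(x_k+x_{k^*})$.
- **(I4)** If $\Delta_v>0$, then $I_v$ can be raised by at least $\beta$ at cost at most $4\beta w_v$. For an item, add $\beta/\Delta_v^2$ to $x_v$. For a key-term, add $2\beta/\Delta_v^2$ to both $x_v$ and $x_{k^*}$.

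The first two follow from the definition. Keeping only the term $j=k^*$ gives (I3), and (I4) follows from (I1) and (I3).

Let $V$ be the least $w$-weight of a set of actions that meets every rival edge.

**Lemma 1.** $1\le V\le\Gamma\le4V$ and $V\le H$.

*Proof.* A rival edge exists, so $V\ge1$. Applying (I4) with $\beta=1$ to each member of a minimum cover gives $\Gamma\le4V$.

For a feasible $x$, put $y_v=\min(1,I_v(x))$. By (I1),

$$
y_a+y_k\ge1\text{ on rival edges},\qquad \sum_vw_vy_v\le\mathrm{cost}(x).\tag{1}
$$

Let $t$ be uniform on $(0,1)$. The items with $y_a\ge t$ and the key-terms with $y_k\ge1-t$ form a cover of expected weight $\sum_v w_vy_v$. Hence $V\le\Gamma$.

Finally, $\{k:\Delta_k>\eta\}\cup(\mathcal A(\eta)\setminus\{a^*\})$ is a cover of weight at most $H(\eta)$. ∎

## 4 Algorithm & Theoretical Analysis

Hier-Cert finds a candidate (Race), learns a cheap experiment that would certify it (Plan), and runs that experiment (Test). These routines share a confidence parameter $L\ge1$ and two primitives.

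A *call* $\mathrm{Est}(v,r)$ plays $v$ afresh $\lceil L/r^2\rceil$ times and returns the average. The call is *accurate* if its error is at most $r$. Given the past, it is inaccurate with probability at most $2e^{-2L}$.

$\mathrm{Halve}(S,\varepsilon)$ calls $\mathrm{Est}(v,\varepsilon/8)$ for every $v\in S$, and keeps the actions whose estimates are within $\varepsilon/4$ of the largest. If the calls are accurate, every best member of $S$ is kept, and every kept action has mean within $\varepsilon/2$ of the best.

### 4.1 Race

Race advances whichever side would have spent less after its next step. This rule replaces the switching condition of [1] and its parameter $\gamma$.

> **Algorithm 1: Race.** Set $B=\mathcal A$, $S=\mathcal K$, $\varepsilon_A=\varepsilon_K=1$ and $X_A=X_K=0$. While $|B|>1$:
>
> 1. Put $Q_A=X_A+|B|/\varepsilon_A$ and $Q_K=X_K+|S|/\varepsilon_K^2$, with $Q_K=\infty$ if $|S|=1$.
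> 2. If $Q_A\le Q_K$, set $B\leftarrow\mathrm{Halve}(B,\varepsilon_A)$ and $X_A\leftarrow Q_A$, and halve $\varepsilon_A$.
> 3. Otherwise set $S\leftarrow\mathrm{Halve}(S,\varepsilon_K)$ and $X_K\leftarrow Q_K$, halve $\varepsilon_K$, and delete from $B$ the items with no key-term in $S$.
>
> Return the member $\hat a$ of $B$, or any item if $B$ is empty.

### 4.2 Plan and Test

Plan receives $\hat a$ and an integer $R\ge2000$. It tries the guesses $D=2,4,8,\dots$ for $V$, starting afresh each time, until one of them reaches Step 4.

> **Algorithm 2: Plan, for a guess $D$.**
>
> **Step 1 (references).** Put $r_{\hat a}=1/(8R^3D)$, $\hat\mu_{\hat a}=\mathrm{Est}(\hat a,r_{\hat a})$ and $S=\mathcal K_{\hat a}$. For $\varepsilon=1,\frac12,\dots$, set $S\leftarrow\mathrm{Halve}(S,\varepsilon)$ and $\hat g=(\hat\mu_{\hat a}-m)_+$, where $m$ is the largest estimate in that Halve. Stop at the first scale $\varepsilon=\varepsilon_\circ$ with $(\hat g+\varepsilon)/\varepsilon^2\ge R^3D$. Pick $k_\circ\in S$, and put $r_{k_\circ}=\varepsilon_\circ$ and $\hat\mu_{k_\circ}=\mathrm{Est}(k_\circ,\varepsilon_\circ)$. Define prices $\phi_a(\varepsilon)=1/\varepsilon$ for items and $\phi_k(\varepsilon)=(\hat g+\varepsilon)/\varepsilon^2$ for key-terms.
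>
> **Tokens.** Every action $v\ne\hat a$ starts *open*, with scale $\varepsilon_v=1$ and $b_v=0$ tokens. After receiving a token, $v$ is *probed* repeatedly as long as it is open and $b_v\ge\phi_v(\varepsilon_v)$. A probe calls $\mathrm{Est}(v,\varepsilon_v/16)$ and compares the result with a reference, which is $\hat\mu_{\hat a}$ for items and $\hat\mu_{k_\circ}$ for key-terms. If the result is at least $3\varepsilon_v/8$ below the reference, $v$ becomes *settled* and is no longer open. Otherwise $\varepsilon_v$ is halved.
>
> **Step 2 (cover).** While some edge has two open ends, give one token to each end. If such an edge remains after $D$ tokens have been given, go to the next guess. Otherwise let $\mathcal C$ be the set of settled actions.
>
> **Step 3 (spread).** Each $u\in\mathcal C$ in turn issues new tokens, one at a time, to its open neighbours. It stops when it has issued $Rb_u$ tokens or has no open neighbour. Let $Z$ be the final set of settled actions, and put $Z^+=Z\cup\{\hat a,k_\circ\}$.
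>
> **Step 4 (allocate).** For $v\in Z\setminus\{k_\circ\}$, put $r_v=\varepsilon_v/R$ and $\hat\mu_v=\mathrm{Est}(v,r_v)$. Solve program (2).

For $v\in Z^+$, let $J_v=[\hat\mu_v-2r_v,\hat\mu_v+2r_v]$ and $\hat\ell_v=\hat\mu_{\hat a}-\hat\mu_v+2r_v$. Let $\mathrm{Alt}(\hat a)$ be the set of $\lambda\in\mathbb R^{\mathcal A\cup\mathcal K}$ for which some edge $(a,k)$ with $a\ne\hat a$ satisfies $\lambda_a\ge\lambda_{\hat a}$ and $\lambda_k=\max_{j\in\mathcal K}\lambda_j$. The program is

$$
\min_{\alpha\in[0,\,200R^3D^2]^{Z^+}}\ \sum_{v\in Z^+\setminus\{\hat a\}}\hat\ell_v\alpha_v
\quad\text{s.t.}\quad\sum_{v\in Z^+}\alpha_v\,\mathrm{dist}(\lambda_v,J_v)^2\ge1\quad\forall\lambda\in\mathrm{Alt}(\hat a).\tag{2}
$$

Its feasible set is compact. Given a minimizer $\alpha$, **Test** plays each $v\in Z^+$ afresh

$$
n_v=\big\lceil\tfrac12\alpha_v\ln T+L/r_v^2\big\rceil
$$

times, and *passes* if each average lies in its interval $J_v$. We count each of these batches as a call of radius $r_v$.

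### 4.3 Hier-Cert

> **Algorithm 3: Hier-Cert.** Let $N_1=\lceil\ln T\rceil$, $N_{i+1}=N_i^2$ and $L_i=2\ln N_i$. For epochs $i=1,2,\dots$, with $L=L_i$:
>
> 1. If $L>\ln T$, go to the fallback.
> 2. Run Race to get $\hat a$. Put $R=\lfloor(\ln T/(|\mathcal K_{\hat a}|L))^{1/4}\rfloor$. If $R<2000$, go to the fallback. Otherwise run Plan.
> 3. *Abandon* the epoch and start the next one if line 2 uses $N_i$ rounds without finishing, if (2) is infeasible, or if $\sum_vn_v>N_i$.
> 4. Run Test. If it passes, play $\hat a$ until the end. Otherwise go to the fallback.
>
> **Fallback.** Run Race with $L=\ln T$ and play its output until the end.

Everything stops at round $T$. Test is run at most once.

### 4.4 Regret Analysis

We first bound the regret of Race, Plan and Test when all calls are accurate. These bounds are deterministic. They also apply to interrupted runs, because such a run can be completed by returning exact means. We then account for inaccurate calls and the fallback. Write $\xi=1/R$.

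#### 4.4.1 Regret of Race

**Lemma 2.** If all calls are accurate, Race returns $a^*$ within $65L(8H)^2$ rounds, with regret at most $520HL$.

*Proof.* By induction, $a^*\in B$, $k^*\in S$, $\Delta_a\le\varepsilon_A$ on $B$, and $\Delta_k\le\varepsilon_K$ on $S$. Fix $\eta\in(0,\infty]$, and let $H_K$ and $H_A$ be the two sums in $H(\eta)$. In each iteration, the updated counter takes the value $\min(Q_A,Q_K)$.

Call an iteration *early* if $\varepsilon_K>\eta$ and $|S|>1$. The early iterations form an initial segment. In such an iteration, $Q_K$ is a sum over distinct dyadic scales $\varepsilon>\eta$ of terms at most $2\,|\{k\ne k^*:\Delta_k\le\varepsilon\}|/\varepsilon^2$. Hence $Q_K\le\frac83H_K$, and both counters stay at most $\frac83H_K$.

In every later iteration $B\subseteq\mathcal A(\eta)$, so

$$
Q_A\le\tfrac83H_K+\sum_{\varepsilon=1,\frac12,\dots}\frac{2\,|\{a\in\mathcal A(\eta)\setminus\{a^*\}:\Delta_a\le\varepsilon\}|}{\varepsilon}\le\tfrac83H_K+4H_A .
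$$

Thus $X_A+X_K\le8H(\eta)$ throughout, for every $\eta$. A step that raises a counter by $p\ge1$ has regret at most $65Lp$ and takes at most $65Lp^2$ rounds. The claim follows. ∎

#### 4.4.2 Regret of Plan

In Lemmas 3–5 we assume that $\hat a=a^*$ and that all calls are accurate.

**Lemma 3.** Statements (a) and (b) hold for every guess $D$.

- **(a)** Whenever $v$ is probed, $\varepsilon_v\ge1/(RD)$. If $v$ is a key-term, then also $\varepsilon_v\ge R\varepsilon_\circ$.
- **(b)** At all times $\Delta_v\le\varepsilon_v$ and $b_v\le3w_v$. If $v$ is settled, then $\Delta_v\ge\varepsilon_v/4$ and $w_v\le32b_v$.
- **(c)** The last guess satisfies $V/32\le D\le12V$. For this guess, $\Delta_{k_\circ}\le\varepsilon_\circ/2$ and $k_\circ,k^*\notin Z$.
- **(d)** Plan has regret $O(dLR^3V)$, and $\sum_{v\in Z^+}\ell_v/r_v^2=O(R^3V)$. The lengths of Plan and Test are bounded by a fixed polynomial in $d,L,R,V,\ln T$.

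*Proof.* Define the true prices $f_a(\varepsilon)=1/\varepsilon$ and $f_k(\varepsilon)=(g+\varepsilon)/\varepsilon^2$. They are decreasing, and they satisfy $w_v=f_v(\Delta_v)$ and $2f_v(\varepsilon)\le f_v(\varepsilon/2)\le4f_v(\varepsilon)$.

Step 1 stops at the latest when $1/\varepsilon\ge R^3D$. So $\varepsilon_\circ>1/(2R^3D)$ and $r_{a^*}\le\varepsilon_\circ/4$. Since $k^*$ stays in $S$, we have $\Delta_{k_\circ}\le\varepsilon_\circ/2$, and at every scale $\varepsilon$ of Step 1 we have $|\hat g-g|\le r_{a^*}+\varepsilon/8\le\varepsilon/2$. In particular,

$$
\tfrac12f_k(\varepsilon)\le\phi_k(\varepsilon)\le\tfrac32f_k(\varepsilon)\qquad\text{for }\varepsilon\ge\varepsilon_\circ.\tag{3}
$$

For items, $\phi_a=f_a$.

(a) An action that gets $b$ tokens in Step 2 and remains open gets at most $R(D-b)$ more. So no action holds more than $RD$ tokens. At a probe, $1/\varepsilon_v\le\phi_v(\varepsilon_v)\le RD$. For a key-term this gives $\phi_v(\varepsilon_v/R)\le R^3D\le\phi_v(\varepsilon_\circ)$, and hence $\varepsilon_v/R\ge\varepsilon_\circ$.

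(b) By (a), the reference of a probe is within $\varepsilon_v/16$ of $\mu_{a^*}$ for an item, and of $\mu_{k^*}$ for a key-term. The probe therefore measures $\Delta_v$ to within $\varepsilon_v/8$. If it settles $v$, then $\Delta_v\ge\varepsilon_v/4$. Otherwise $\Delta_v\le\varepsilon_v/2$, so $\Delta_v\le\varepsilon_v$ still holds after halving.

Just before $v$ receives a token, $\varepsilon_v$ is $1$ or half of a probed scale, so (3) applies. At that moment $b_v<\phi_v(\varepsilon_v)\le\frac32w_v$. Hence always $b_v\le\frac32w_v+1\le3w_v$. For a settled $v$,

$$
w_v\le16f_v(\varepsilon_v)\le32\phi_v(\varepsilon_v)\le32b_v .
$$

(c) At least half of the tokens of Step 2 go to a fixed minimum cover. By (b), a guess can fail only if $D/2\le3V$, so the last guess has $D\le12V$. For that guess, $\mathcal C$ covers the rival edges, so $V\le32\sum_{u\in\mathcal C}b_u\le32D$. A settled key-term has gap at least $R\varepsilon_\circ/4$, which excludes $k_\circ$ and $k^*$.

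(d) If $\Delta_v\le\varepsilon\le1$ and $t\ge1$, the call $\mathrm{Est}(v,\varepsilon/t)$ has regret at most $2Lt^2f_v(\varepsilon)$. Either $\varepsilon_\circ=1$ or Step 1 did not stop at $2\varepsilon_\circ$. In both cases $f_k(\varepsilon_\circ)\le8R^3D$. Summing geometrically over the scales, Step 1 has regret $O(dLR^3D)$.

Likewise, the probes of $v$ have total regret $O(Lb_v)$, and there are at most $2RD$ tokens in all. For $v\in Z$ we have $\ell_v/r_v^2\le R^2f_v(\varepsilon_v)\le2R^2b_v$, and $\ell_{k_\circ}/r_{k_\circ}^2\le8R^3D$. So $\sum_{v\in Z^+}\ell_v/r_v^2=O(R^3D)$, and Step 4 has regret $O(LR^3D)$. Summing over the dyadic guesses $D\le12V$ proves the regret bound.

For the lengths, note that every radius is at least $1/(16R^3D)$, at most $d+2RD+1$ actions are played per guess, and $\alpha_v\le200R^3D^2$. ∎

#### 4.4.3 Regret of Test

The actions outside $Z^+$ are at best roughly estimated, and they may never have been played. The next lemma shows that they are not needed.

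**Lemma 4.** There is an allocation $x$ supported on $Z\cup\{k^*\}$ such that:

- $I_a(x)+I_k(x)\ge1-\xi$ on every rival edge;
- $\mathrm{cost}(x)\le\Gamma+2000\xi V\le 6V$;
- $x_v\Delta_v^2\le6$ for all $v$, and $x_{k^*}\le36RV^2$.

*Proof.* Start from a feasible $x$ with $x_{a^*}=0$ and cost at most $\Gamma+\xi V\le5V$. We modify it in three stages.

*Trimming.* Cap each $x_a$ at $1/\Delta_a^2$. For each key-term with $x_k\Delta_k^2>4$, move all but $2/\Delta_k^2$ of its mass to $k^*$. By (I3), $I_k\ge1$ afterwards. By (I2), $x$ stays feasible and its cost does not grow. Now $x_v\Delta_v^2\le4$ for all $v$.

*Restricting to $Z$.* Put $y_v=\min(1,I_v(x))$. Let $U$ consist of the members of $\mathcal C$ that still have an open neighbour after Step 3. Each $u\in U$ issued exactly $Rb_u$ tokens. A token sent from $u$ to $v$ travels along a rival edge, so $1-y_u\le y_v$. Summing over these tokens and using Lemma 3(b) and (1),

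$$
R\sum_{u\in U}b_u(1-y_u)\le\sum_vb_vy_v\le3\sum_vw_vy_v\le15V .
$$

Apply (I4) with $\beta=1-y_u$ to every $u\in U$. Since $w_u\le32b_u$, this costs at most $1920\xi V$. Now $I_u\ge1$ on $U$, and $x_v\Delta_v^2\le6$ for all $v$.

Next, delete the mass of the items outside $Z$, and move the mass of the key-terms outside $Z$ to $k^*$. No $I_v$ with $v\in Z$ decreases, so rival edges with both ends in $Z$ remain satisfied. Any other rival edge has an open end. Its other end lies in the cover $\mathcal C$, and hence in $U$, so this edge is satisfied too. Thus $x$ is feasible, with cost at most $\Gamma+2000\xi V\le6V$.

*Capping $k^*$.* If $x_{k^*}>36RV^2$, lower it to $36RV^2$. For a key-term $k\in Z$ we have $x_k\Delta_k\le x_k\ell_k\le6V$. By (I3), the new value of $I_k$ is at least

$$
x_k\Delta_k^2-(x_k\Delta_k)^2/x_{k^*}\ge x_k\Delta_k^2-\xi .
$$

By (I1), $I_k$ has dropped by at most $\xi$. ∎

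**Lemma 5.** Program (2) is feasible, and its value is at most $\Gamma+O(\xi V)$. Test passes, and its regret is at most $c^*\ln T+O(\xi V\ln T+LR^3V)$.

*Proof.* Take $x$ from Lemma 4. Put $\alpha'_v=x_v$ on $Z$, $\alpha'_{k_\circ}=x_{k^*}$ and $\alpha'_{a^*}=96R^3D^2$. By Lemma 3, every $v\in Z$ satisfies

$$
r_{a^*}\le r_v\le4\xi\Delta_v,\qquad x_v\le 96/\varepsilon_v^2\le96R^2D^2 .
$$

Also $x_{k^*}\le36R(32D)^2\le96R^3D^2$.

Let $\lambda\in\mathrm{Alt}(a^*)$, witnessed by the rival edge $(a,k)$. Put $s_v=\mathrm{dist}(\lambda_v,J_v)$, so that $s_v\ge|\lambda_v-\mu_v|-3r_v$. We bound the item part and the key-term part of $\sum_v\alpha'_vs_v^2$ separately.

*Items.* If $a\notin Z$, then $I_a(x)=0$. If $a\in Z$, then $\lambda_a\ge\lambda_{a^*}$ gives $s_a+s_{a^*}\ge(1-24\xi)\Delta_a$. Since $\alpha'_{a^*}\ge Rx_a$, the Cauchy–Schwarz inequality shows that the item part is at least

$$
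x_a(s_a^2+Rs_{a^*}^2)\ge\frac{x_a(s_a+s_{a^*})^2}{1+\xi}\ge(1-49\xi)I_a(x)\ge I_a(x)-294\xi .
$$

*Key-terms.* If $k\notin Z$, then $I_k(x)=0$. If $k\in Z$, put $h=16\xi\Delta_k$ and $z_0=\mu_{k^*}-\lambda_k-h$. We have $3r_j\le h$ for the key-terms $j\in Z$ with $\Delta_j\le\Delta_k$. Lemma 3 also gives $\Delta_{k_\circ}+3r_{k_\circ}\le4\varepsilon_\circ\le h$. Since $\lambda_j\le\lambda_k$ for all key-terms $j$,

$$
s_k\ge\Delta_k-z_0-2h,\qquad s_{k_\circ}\ge z_0,\qquad s_j\ge z_0-\Delta_j\quad(j\in Z\cap\mathcal K,\ \Delta_j<\Delta_k).
$$

Let $z$ be the point of $[0,\Delta_k]$ nearest to $z_0$. Because all $s_v$ are nonnegative, we get $s_k\ge(\Delta_k-z-2h)_+$ and $s_{k_\circ}\ge z$, and $s_j\ge(z-\Delta_j)_+$ for every key-term $j\in Z\setminus\{k\}$. Now use $(t-2h)_+^2\ge t^2-4ht$ for $t\ge0$. The key-term part is at least

$$
I_k(x)-4h\Delta_kx_k\ge I_k(x)-384\xi .
$$

Altogether $\sum_v\alpha'_vs_v^2\ge1-679\xi\ge\frac12$. Hence $\alpha'/(1-679\xi)$ is feasible for (2).

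*Value.* For $v\in Z^+\setminus\{a^*\}$ we have $\ell_v\le\hat\ell_v\le\ell_v+4r_v$. The objective at $\alpha'$ is therefore at most $(1+16\xi)\,\mathrm{cost}(x)+5\varepsilon_\circ x_{k^*}$. The stopping rule of Step 1, together with (3) and $D\ge V/32$, gives

$$
\varepsilon_\circ^2\le\frac{96\max(g,\varepsilon_\circ)}{R^3V}.
$$

Suppose that $g\ge\varepsilon_\circ$. Since $gx_{k^*}\le6V$ and $x_{k^*}\le36RV^2$,

$$
(\varepsilon_\circ x_{k^*})^2\le\frac{96\cdot6V\cdot36RV^2}{R^3V}=(144\xi V)^2 .
$$

If instead $g<\varepsilon_\circ$, then $\varepsilon_\circ\le96/(R^3V)$, and so $\varepsilon_\circ x_{k^*}\le3456\xi^2V$. In both cases the value of (2) is at most $\Gamma+O(\xi V)$.

*Test.* An accurate batch has its average within $2r_v$ of $\hat\mu_v$, so Test passes. Its regret is at most

$$
\tfrac12\ln T\sum_{v\ne a^*}\hat\ell_v\alpha_v+2L\sum_v\ell_v/r_v^2 ,
$$

and Lemma 3(d) bounds the second sum. ∎

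#### 4.4.4 Inaccurate calls, wrong commitment and fallback

Call an epoch *accurate* if all its completed calls are accurate. Epoch $i$ has at most $2N_i$ rounds, and hence at most $2N_i$ calls. It is reached and inaccurate with probability at most $4N_i^{-3}$. Inaccurate epochs therefore contribute at most $\sum_i8N_i^{-2}\le3$ to the expected regret. The event $G$ that all epochs are accurate satisfies $\mathbb P(G^c)\le8/\ln T$.

Next, condition on any history at the start of Test in which $\hat a\ne a^*$. The edge $(a^*,k^*)$ shows that $\mu\in\mathrm{Alt}(\hat a)$. By independence, the one-sided sub-Gaussian tail bound and the constraint in (2),

$$
\mathbb P(\text{pass})\le\exp\Big(-2\sum_vn_v\,\mathrm{dist}(\mu_v,J_v)^2\Big)\le1/T .
$$

So committing to a wrong item contributes at most $1$.

In the fallback, at most $T$ calls are made, each inaccurate with probability at most $2T^{-2}$. By Lemma 2, given any history that reaches the fallback, its expected regret is at most $520H\ln T+2$.

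#### 4.4.5 Overall regret

**Theorem 1.** There is an absolute constant $C$ with the following property. Under Assumption 1, for every $T\ge3$ and with $\Lambda=\ln(2H\ln T)$, Hier-Cert satisfies both

$$
Reg(T)\le CH\ln T\tag{4}
$$

and

$$
Reg(T)\le\Big(1+C\Big(\frac{d\Lambda}{\ln T}\Big)^{1/4}\Big)c^*\ln T+CdH\Lambda .\tag{5}
$$

In particular, $Reg(T)\le(1+\rho)c^*\ln T+O(\rho^{-3}dH\Lambda)$ for all $\rho\in(0,1]$ simultaneously.

*Proof.* An accurate epoch runs Plan only if $dL_i\le\ln T$. In that case the choice of $R$ gives

$$
dL_iR^3\le\xi\ln T\le2(dL_i)^{1/4}(\ln T)^{3/4}.
$$

The values $L_i$ double, and Test runs at most once. Let $\bar L\le\ln T$ be the largest $L_i$ for which line 2 is started, or $0$ if there is none. By Lemmas 2, 3 and 5, the accurate epochs have total regret at most

$$
c^*\ln T+O\big(H\bar L+V\min(d\bar L,\ln T)^{1/4}(\ln T)^{3/4}\big).\tag{6}
$$

By Lemma 1 this is always $O(H\ln T)$. Together with Section 4.4.4, this proves (4).

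On $G^c$, the accurate epochs and the fallback contribute $O(H\ln T)\,\mathbb P(G^c)=O(H)$ in expectation. Here we use that $G$ is determined before the fallback starts.

Now work on $G$. Whenever Plan runs, $d,L,R\le\ln T$, and $V\le H$. By Lemmas 2, 3(d) and 5, there is an absolute constant $p\ge1$ such that no epoch with $N_i\ge(2H\ln T)^p$ is abandoned. Every index that is reached therefore has $N_i\le(2H\ln T)^{2p}$, that is, $L_i\le4p\Lambda$. So $\bar L=O(\Lambda)$ in (6).

Test cannot fail on $G$. The fallback is thus entered only because $L_i>\ln T$ or $R<2000$. Either condition implies $\ln T=O(d\Lambda)$, so the fallback then costs $O(dH\Lambda)$. Since $V\le2c^*$, this proves (5).

The last claim follows from Young's inequality and $c^*\le2H$. ∎

**Remark.** Since $H\le\Psi$, bound (4) recovers the guarantee of [1] up to an absolute constant, without $\gamma$. It also removes the terms $\gamma^2/g^2$, and it replaces $\Delta_a^{-2}$ by $\Delta_a^{-1}$.

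The gain can be polynomial. Take $n$ disjoint categories of $n$ items each, with all gaps of constant order except for one key-term with gap $1/n$. Then $\Psi$ and the UCB complexity are both $\Omega(n^2)$, and an algorithm that plays every item also pays $\Omega(n^2)$. Here $H=O(n)$ and $d=1$, so Hier-Cert pays at most $(1+\rho)c^*\ln T+O(\rho^{-3}n\ln(n\ln T))$.

## 5 Lower Bounds

We use the standard decomposition of the KL divergence between bandit histories, and the Pinsker and Bretagnolle–Huber inequalities [17, Chapters 14–15]. On Gaussian instances, one play of an action whose two means differ by $t$ contributes $2t^2$ to the divergence.

### 5.1 The leading term

The following is the argument of Graves and Lai [7] in our model.

**Theorem 2.** Fix a graph. Suppose that an algorithm has $Reg(T)=o(T^\kappa)$ for every $\kappa>0$ on every Gaussian instance satisfying Assumption 1. Then $\liminf_T Reg(T)/\ln T\ge c^*$ on each such instance with $g>0$ and $\mu_{a^*}<1$.

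*Proof.* Assume that the lower limit is finite, and let $T_v$ be the number of plays of $v$. Pass to a subsequence that attains the lower limit and along which $2\,\mathbb E T_v/\ln T\to x_v<\infty$ for all $v\ne a^*$. This is possible because these actions have $\ell_v>0$.

Fix a rival edge $(a,k)$, a number $z\in[0,\Delta_k]$ and a small $\zeta>0$. Define $\lambda$ by

$$
\lambda_a=\mu_{a^*}+2\zeta,\qquad\lambda_k=\mu_{k^*}-z+\zeta,\qquad\lambda_j=\min(\mu_j,\mu_{k^*}-z)\quad(j\in\mathcal K\setminus\{k\}),
$$

leaving the other items unchanged. This instance satisfies Assumption 1, with best item $a$.

Let $E=\{T_{a^*}\le T/2\}$. The regret hypothesis gives $\mathbb P_\mu(E)+\mathbb P_\lambda(E^c)=o(T^{\kappa-1})$ for all $\kappa>0$. This sum is at least $\frac12e^{-\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\lambda)}$. Hence

$$
x_a(\Delta_a+2\zeta)^2+x_k(\Delta_k-z+\zeta)^2+\sum_{j\in\mathcal K\setminus\{k\}}x_j(z-\Delta_j)_+^2\ge1 .
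$$

Letting $\zeta\to0$ shows that $x$, with $x_{a^*}=0$, is feasible. The lower limit equals $\mathrm{cost}(x)/2\ge c^*$. ∎

### 5.2 The remainder

**Theorem 3.** Fix $C\ge1$ and $\kappa\in(0,1)$. No algorithm satisfies either of the following bounds for all $T\ge3$ and all Gaussian instances satisfying Assumption 1:

1. $Reg(T)\le C(c^*+H^{1-\kappa})(\ln T)^C$, even if every item has exactly one key-term;
2. $Reg(T)\le Cc^*\ln T+Cd^{1-\kappa}(H\Lambda)^C$.

*Proof.* Take key-terms $k_0,\dots,k_n$. Attach $s$ *hidden* items to $k_0$, and one *visible* item to each of $k_1,\dots,k_n$. The visible items are either all distinct or all the same. Under a reference measure $P_0$, visible items have mean $1/2$ and all other actions have mean $1/4$. For $T\ge6$, the following modifications satisfy Assumption 1.

- $P_i$, for $1\le i\le n$, raises $k_i$ by $\delta\in(0,\frac18]$ and its visible item by $\varepsilon\le\frac18$. Here $\varepsilon>0$ if the visible items are distinct, and $\varepsilon=0$ otherwise.
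- $P'_b$ raises the hidden item $b$ to $3/4$ and raises $k_0$ by $1/T$.

Let $0<y\le T/2$ satisfy $2(\varepsilon^2T+\delta^2y)\le n/8$. We claim that

$$
\text{some }P_i\text{ has regret at least }y/32,\quad\text{or some }P'_b\text{ has regret at least }Te^{-y/s}/64.\tag{7}
$$

Call a play *costly* if it is not a visible item, and let $E$ be the event that more than $y$ plays are costly. Stop the history when the algorithm selects the play that makes $E$ occur, before its reward is seen. The stopped history determines $E$ and contains at most $y$ costly rewards. The divergences below refer to this history.

Suppose that $P_0(E)\ge\frac12$. Since $\sum_i\mathrm{KL}(P_0\|P_i)\le2(\varepsilon^2T+\delta^2y)$, some $i$ has divergence at most $1/8$. Pinsker's inequality gives $P_i(E)\ge\frac14$. Each costly play has regret at least $1/8$ under $P_i$, which gives the first alternative.

Suppose that $P_0(E)<\frac12$. Some $b$ has $\mathrm{KL}(P_0\|P'_b)\le y/(2s)+2/T$. By data processing, this divergence is at least $\frac12\ln(1/P'_b(E^c))-\ln2$. Hence $P'_b(E^c)\ge e^{-y/s}/8$. On $E^c$ there are at least $T/2$ plays of visible items, each with regret $1/4$. This proves (7).

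*Bound 1.* Use distinct visible items. For a large integer $q$, take

$$
n=q,\qquad s=y=q^4,\qquad T=q^5,\qquad\varepsilon=\frac1{8q^2},\qquad\delta=\frac1{8q^{3/2}} .
$$

All the instances have $c^*\le2H\le2H(\infty)=O(q^4)$. Under $P_i$, the key-term $k_0$ and the suboptimal visible items cover the rival edges, so $c^*=O(q^3)$. Bound 1 would give regret $o(q^4)$ under every $P_i$ and $o(q^5)$ under every $P'_b$. This contradicts (7).

*Bound 2.* Use a single visible item. Fix an integer $s>2048C$, take

$$
\delta=\tfrac18,\qquad y=\tfrac s2\ln T,\qquad n=\big\lceil\tfrac s8\ln T\big\rceil,
$$

and let $T\to\infty$. All the instances have $H\le4s$ and $d\le n$, so the second term of bound 2 is $o(\ln T)$. Under $P_i$, the set $\{k_0\}$ is a cover of weight $16$, so $c^*\le32$. Bound 2 would give regret at most $(32C+o(1))\ln T<y/32$ under every $P_i$, and $O(\ln T)=o(\sqrt T)$ under every $P'_b$. This again contradicts (7). ∎

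## 6 Conclusion

In the hierarchical conversational bandit, the cost of finding the best item is governed by $H$, while the cost of certifying it is $c^*$. Hier-Cert pays only $c^*$ at the rate $\ln T$ and needs no knowledge of the gaps. Up to an absolute constant, its guarantee is at least as good as those of Hier-UCB and UCB at every horizon.

The result has three limitations.

- The constants are large. Plan starts only at horizons far beyond practical ones, and below them the algorithm reduces to Race.
- The coefficient $c^*$ is exactly optimal for Gaussian rewards. For Bernoulli rewards Theorem 1 still holds, but a KL-based coefficient may be smaller.
- We assume that $T$ is known. Restarting with squared horizons removes this assumption from (4), but does not preserve the exact coefficient in (5).

We also do not know whether the exponent $1/4$ in (5) is optimal.
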